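# A sharp differentiability threshold for the generic sensitivity of weak vector variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how smooth the operator of a weak vector variational inequality with $m\ge2$ criteria and $n>m$ variables must be for its solution set to be stable after almost every constant perturbation. No monotonicity is assumed. The ordering cone is subanalytic, and the constraint set is either compact and subanalytic or a convex body with $C^{(m+3)/2}$ boundary. We prove that class $C^{(m+1)/2}$ suffices, whereas Sard's theorem needs $C^m$, and that below this class stability can fail for almost every small perturbation. Between the two classes, the moduli of stability that can be guaranteed are exactly those with $\int_0^1\omega(t)^{-m}dt<\infty$. For convex constraint sets, we also obtain error bounds of every order below $1/(2m)$ for the set-valued gap function.

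*Keywords:* Weak vector variational inequality, Gap function, Generic stability, Sard's theorem

*2020 MSC:* 49K40, 90C29, 90C31, 58K05.

## 1. Introduction

Vector variational inequalities go back to Giannessi [10]. They express first-order optimality in multiobjective optimization and describe equilibria governed by several criteria. Given a compact set $K\subseteq\mathbb R^n$, an ordering cone $C\subseteq\mathbb R^m$ with $m\ge2$, and a continuous matrix-valued map $F$, the weak vector variational inequality has the solution set
$$S(F):=\{x\in K\mid F(x)(x-z)\notin\operatorname{int}C\ \text{ for all }z\in K\}.$$

Much of its sensitivity theory concerns the set-valued gap function of [5]. Li, Yan and Chen [15] studied the contingent derivative of this function for Fréchet differentiable $F$, under a coerciveness condition that forces $n\le m$. Using the $\Phi$-contingent cone of Meng and Li [16], Sun, Chai, Guo and Zeng [20] removed coerciveness and needed only Hadamard directional differentiability. These results do not say whether solutions persist under perturbation, or whether a point with a small gap is close to a solution.

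Stability is known under strong monotonicity [14]. For recent conditional results on solution maps and error bounds in vector optimization, see [2, 11]. Without such conditions, one can only expect stability for a typical perturbation $F_V:=F-V$, where $V$ is a constant matrix. Fort's theorem [9] gives continuity on a residual set of $V$, but no rate and no information on measure. Results for almost every $V$ are available for tame data [6, 12], and through transversality, as in Smale's approach to Pareto sets [19]. The solution set typically has dimension $m-1$, so Sard's theorem requires $m$ derivatives [3].

Motivated by [20], we ask how much differentiability the solutions really need. Let $n>m$, let $C$ be subanalytic, and let $K$ be compact and subanalytic with nonempty interior. For $F$ of class $C^s$, the answer is as follows.

| Smoothness | Behaviour of $S$ at $F_V$ |
|---|---|
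| $s\ge m$ | Lipschitz stable for almost every $V$ (the classical case) |
| $\frac{m+1}2\le s<m$ | Stable for almost every $V$, with any modulus satisfying $\int_0^1\omega^{-m}<\infty$, and in general with no other |
| $s<\frac{m+1}2$ | Can be discontinuous for almost every small $V$ |

Thus two criteria require exactly $3/2$ derivatives, and continuous differentiability is never enough. We also find the largest possible Hausdorff dimension of the set of unstable perturbations. For convex bodies we find the corresponding boundary threshold $C^{(m+3)/2}$. Below it, generic stability fails in dimension $2m+5$ even for an affine operator.

The main tool is a Sard-type theorem that needs only about half of the usual derivatives, because it does not exclude critical points of corank one. The closest earlier result we know is due to Alberti, Bianchini and Crippa [1]. They discarded the points of corank at least two to describe the components of almost every level set of a $C^{1,1/2}$ map from $\mathbb R^d$ to $\mathbb R^{d-1}$. We use the same first step, for fibres of any dimension, to study their stability. Our examples develop the nested constructions of Whitney [21] and Kaufman [13]; see also [1].

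Section 2 collects definitions and known tools. Section 3 proves the Sard-type theorem and constructs the extremal maps. Section 4 treats weak vector variational inequalities.

## 2. Preliminaries

Throughout, $m\ge2$, $K\subseteq\mathbb R^n$ is nonempty and compact, and $C\subseteq\mathbb R^m$ is a pointed closed convex cone with nonempty interior. Let $L$ be the space of $m\times n$ matrices, and let $A_1,\dots,A_m$ denote the rows of $A\in L$. We write $|\cdot|$ for Euclidean norms and $\|\cdot\|$ for the supremum norm on $K$. The Hausdorff distance $d_H$ is $0$ if both sets are empty, and $\infty$ if exactly one is.

Choose a basis of $\mathbb R^m$ whose last vector lies in $\operatorname{int}C$ and whose other vectors span the kernel of an interior element of the dual cone $C^*$. In these coordinates $C^*$ has the base
$$\Lambda=\{(\mu,1)\mid\mu\in\Delta\},$$
where $\Delta\subseteq\mathbb R^{m-1}$ is a compact convex neighbourhood of $0$. This choice affects none of our statements.

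For $s>0$, write $s=k+\alpha$ with $k$ an integer and $0<\alpha\le1$. Class $C^s$ means that the derivatives of order $k$ exist and are locally $\alpha$-Hölder. For integer $s$ this contains the usual class.

**Definition 2.1.** [5] Let $F:K\to L$ be continuous and $G(x):=F(x)(x-K)$. The *gap function* is
$$W(x):=\{w\in G(x)\mid (w+\operatorname{int}C)\cap G(x)=\emptyset\}.$$
We put $\gamma_F(x):=d(0,W(x))$. It vanishes exactly on $S(F)$.

A *modulus* is an increasing homeomorphism $\omega$ of $[0,\infty)$.

**Definition 2.2.** Let $\tilde F$ range over all continuous maps from $K$ to $L$.

(i) $F$ is *stable* if $d_H(S(\tilde F),S(F))\to0$ as $\|\tilde F-F\|\to0$.

(ii) $F$ is *$\omega$-stable* if, for some $c>0$, we have $d_H(S(\tilde F),S(F))\le c\,\omega(c\|\tilde F-F\|)$ whenever $\|\tilde F-F\|\le1/c$.

(iii) $F$ has an *$\omega$-error bound* if, for some $c>0$, we have $d(x,S(F))\le c\,\omega(c\gamma_F(x))$ whenever $x\in K$ and $\gamma_F(x)\le1/c$.

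The decisive condition on a modulus is
$$\int_0^1\omega(t)^{-m}\,dt<\infty.\tag{2.1}$$
For each fixed $c>0$, it is equivalent to
$$\sum_{j\ge1}2^{mj}\omega^{-1}(c2^{-j})<\infty.\tag{2.2}$$
Indeed, this sum is the integral over $t>0$ of $\sum_{2\le2^j<c/\omega(t)}2^{mj}$, which is comparable to $\omega(t)^{-m}$ near $0$. Since $t\,\omega(t)^{-m}\le\int_0^t\omega^{-m}$, condition (2.1) also implies $t\le\omega(t)$ for small $t$.

**Lemma 2.3.** *Let $x\in K$ and $A\in L$.*

(i) *If $K$ is convex, then $A(x-K)$ misses $\operatorname{int}C$ if and only if $-A^T\lambda$ lies in the normal cone $N_K(x)$ for some $\lambda\in\Lambda$. For arbitrary $K$ and $x\in\operatorname{int}K$, the same holds with the condition $A^T\lambda=0$.*

(ii) *For each $\lambda\in\operatorname{int}C^*$ there is $c_\lambda$ such that $\gamma_F(x)\le c_\lambda\max_{z\in K}\langle F(x)^T\lambda,x-z\rangle$.*

*Proof.* For (i), separate $\operatorname{int}C$ from $A(x-K)$, respectively from the range of $A$. For (ii), a maximizer $w$ of $\lambda$ on the compact set $G(x)\cap C\ni0$ belongs to $W(x)$, and $|w|\le c_\lambda\langle\lambda,w\rangle$ on $C$. □

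We shall use three known results.

**Lemma 2.4.** [17] *Let $U\subseteq\mathbb R^N$ be open, let $\Psi:U\to\mathbb R^q$ be of class $C^s$ with $s>1$, and let $0\le p<\min\{N,q\}$ be an integer. Then $\Psi(\{\operatorname{rank}D\Psi\le p\})$ has zero Hausdorff measure in dimension $p+(N-p)/s$.*

**Lemma 2.5.** [4, Theorem 0.1] *A compact subanalytic set is the image of a compact real analytic manifold of the same dimension under a real analytic map.*

**Lemma 2.6.** [18] *Let $b\ge2$ be an integer, and let $I_j\subseteq\mathbb R/\mathbb Z$ be arcs whose lengths have infinite sum. Then, for almost every $u$, we have $b^ju\in I_j$ modulo $1$ for infinitely many $j$.*

## 3. Stable Values of a Class of Maps

Let $U\subseteq\mathbb R^{q+m-1}$ be open, with $q\ge2$, and let $\Psi:U\to\mathbb R^q$ be continuous.

**Definition 3.1.** A value $v$ is *$(r,\varepsilon)$-attained* at $z\in U$ if every continuous $\tilde\Psi:U\to\mathbb R^q$ with $\sup|\tilde\Psi-\Psi|\le\varepsilon$ takes the value $v$ within distance $r$ of $z$.

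**Theorem 3.2.** *Let $\Psi$ be of class $C^s$ with $s\ge(m+1)/2$.*

(i) *There is a null set $N\subseteq\mathbb R^q$ with*
$$\dim_HN\le q-\min\{1,\,2-(m+1)/s\}$$
*such that, for all $v\notin N$, $z\in\Psi^{-1}(v)$ and $r>0$, the value $v$ is $(r,\varepsilon)$-attained at $z$ for some $\varepsilon>0$.*

(ii) *Suppose that $\omega$ satisfies (2.1), or that $s\ge m$ and $\omega(t)=t$. For almost every $v$ and every compact $Z\subseteq U$, there are $c,\varepsilon_0>0$ such that $v$ is $(c\,\omega(\varepsilon),\varepsilon)$-attained at $z$ whenever $0<\varepsilon\le\varepsilon_0$, $z\in Z$ and $|\Psi(z)-v|\le\varepsilon$.*

*Proof.* Let $D:=\{\operatorname{rank}D\Psi\le q-2\}$. By Lemma 2.4, $\Psi(D)$ has zero Hausdorff measure in dimension $q-2+(m+1)/s\le q$.

Near a point of $U\setminus D$, permute the components of $\Psi$ so that the first $q-1$ have independent differentials. The inverse function theorem gives a $C^1$ chart $\kappa$, defined near a closed box $I\times[0,1]^m\subseteq\mathbb R^{q-1}\times\mathbb R^m$, such that
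$$\Psi(\kappa(a,b))=(a,\psi(a,b)).$$
Fix countably many such charts whose open boxes cover $U\setminus D$.

In each chart, let $M\ge1$ be a Lipschitz constant of $\kappa$ and $\psi$ with respect to the maximum norm on the box. For each closed dyadic cube $Q\subseteq[0,1]^m$, define the Lipschitz functions
$$\psi_Q^-(a):=\min_{b\in Q}\psi(a,b),\qquad\psi_Q^+(a):=\max_{b\in Q}\psi(a,b).$$

*Claim.* Let $Q$ have side $2^{-j}$, let $v=(a_0,u)$, and suppose that $I_\varepsilon:=a_0+[-\varepsilon,\varepsilon]^{q-1}\subseteq I$. If $z\in\kappa(I\times Q)$, $|\Psi(z)-v|\le\varepsilon$ and
$$|u-\psi_Q^\pm(a_0)|>2M\varepsilon\quad\text{for both signs},\tag{3.1}$$
then $v$ is $(M\max\{2\varepsilon,2^{-j}\},\varepsilon)$-attained at $z$.

To prove this, write $z=\kappa(a,b)$. Then $|a-a_0|\le\varepsilon$, so $|\psi(a_0,b)-u|\le2M\varepsilon$. By (3.1), there are $b_0,b_1\in Q$ with
$$\psi(a_0,b_0)<u-2M\varepsilon,\qquad\psi(a_0,b_1)>u+2M\varepsilon.$$
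Let $\tilde\Psi$ be as in Definition 3.1. On the $q$-dimensional box $I_\varepsilon\times[0,1]$, consider
$$(a',t)\longmapsto\tilde\Psi\big(\kappa(a',(1-t)b_0+tb_1)\big)-v.$$
For each $i$, its $i$th component is nonpositive on the lower $i$th face and nonnegative on the upper one. By the Poincaré–Miranda theorem it has a zero. The corresponding point of $U$ is within $M\max\{2\varepsilon,2^{-j}\}$ of $z$, which proves the claim.

For (i), let $N$ be the union of $\Psi(D)$ and the graphs of all the functions $\psi_Q^\pm$. These are countably many Lipschitz hypersurfaces, so $N$ has the stated size. Given $v\notin N$ and $z\in\Psi^{-1}(v)$, apply the claim with $j$ large and then $\varepsilon$ small.

For (ii), first assume (2.1), and put $t_j:=\omega^{-1}(2^{-j})$. In a fixed chart, let $B_j$ be the set of $(a,u)\in I\times\mathbb R$ such that
$$|u-\psi_Q^\pm(a)|\le2Mt_{j-1}$$
for some sign and some $Q$ of side $2^{-j}$. Its measure is at most $8M\operatorname{vol}(I)2^{mj}t_{j-1}$. By (2.2) and the Borel–Cantelli lemma, almost every $v$ lies outside $\Psi(D)$ and, in each chart, in only finitely many $B_j$.

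Fix such a $v$. Cover $Z\cap\Psi^{-1}(v)$ by finitely many open charts meeting $\Psi^{-1}(v)$. By compactness, for small $\varepsilon$ they cover all $z\in Z$ with $|\Psi(z)-v|\le\varepsilon$, and $I_\varepsilon\subseteq I$ in each of them. Choose $j$ with $t_j<\varepsilon\le t_{j-1}$. For small $\varepsilon$, condition (3.1) holds in these charts for every $Q$ of side $2^{-j}$. Also $\max\{2\varepsilon,2^{-j}\}\le2\omega(\varepsilon)$, so the claim gives (ii).

If $s\ge m$, Lemma 2.4 with $p=q-1$ shows that almost every $v$ is a regular value. Cover $Z\cap\Psi^{-1}(v)$ by finitely many charts with $\Psi(\kappa(a,b))=a\in\mathbb R^q$. The Poincaré–Miranda theorem on $v+[-\varepsilon,\varepsilon]^q$, with $b$ fixed, gives (ii) for $\omega(t)=t$. □

**Remark 3.3.** Theorem 3.2 does not assert regularity of $v$. When $s<m$, the critical values may fill an open set.

We now construct maps showing that the theorem is sharp. Let $l\in\{1,2\}$, and put
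$$d:=m-1+l,\qquad\eta_j:=(j+1)^{-2},\qquad M_j:=j^22^{lj}.$$
Note that $\prod_{j\ge1}(1-\eta_j)=1/2$.

*The domain cubes.* Start from $Q_0:=[-\frac12,\frac12]^d$. Split each cube of generation $j-1$ into $2^{ld}$ congruent cubes. Shrinking each about its centre by the factor $1-\eta_j$ gives the cubes $Q$ of generation $j$. Shrinking by $1-\eta_j/2$ instead gives pairwise disjoint cubes $Q^+\supseteq Q$. The side $r_j$ of $Q$ satisfies $2^{-lj-1}\le r_j\le2^{-lj}$.

Let $y_Q$ be the centre of $Q$ and $\hat Q$ its parent. Choose smooth functions $0\le\chi_Q\le1$, equal to $1$ on $Q$ and supported in $Q^+$, with $|D^k\chi_Q|\le c_kM_j^k$.

Let $Q^*$ be the cube with centre $y_Q$ and side $\rho_j:=\eta_{j+1}r_j/16$. It misses $(Q')^+$ for every child $Q'$ of $Q$. Hence all the cubes $Q^*$ are pairwise disjoint. Moreover, $\rho_j^{-1}\le cM_j$ for $j\ge1$.

*The target cubes.* Fix a sequence $\tau=(\tau_j)$ in $(0,1]$ and start from $P_0:=[-\frac12,\frac12]^l$. Split each cube of generation $j-1$ into $2^{ld}$ congruent cubes, and shrink each about its centre by $\tau_j$. The side in generation $j$ is $\delta_j=2^{-dj}\tau_1\cdots\tau_j$.

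Match children bijectively, so that each $Q$ has a target cube $P_Q$ with centre $p_Q$. Let $E^\tau$ be the set of points that lie in a target cube of every generation. Define
$$g^\tau:=\sum_{j\ge1}g_j^\tau,\qquad g_j^\tau:=\sum_{Q\text{ of generation }j}(p_Q-p_{\hat Q})\chi_Q.$$

**Lemma 3.4.** *Let $l=2$.*

(i) *The $C^s$ norm of $g^\tau$ is at most $c_s\sum_j\delta_{j-1}M_j^s$. In particular, it is bounded independently of $\tau$ for each $s<(m+1)/2$.*

(ii) *The map $g^\tau$ vanishes outside $Q_0$ and equals $p_Q$ on $Q^*$. Its image equals $g^\tau(Q_0)$, and is the union of $E^\tau$ and the segments $[p_{\hat Q},p_Q]$.*

(iii) *If $\tau_j<1$ infinitely often, this image has empty interior and area $\prod_j\tau_j^2$.*

*Proof.* The supports in one generation are disjoint, so $|D^kg_j^\tau|\le c_k\delta_{j-1}M_j^k$. Interpolation gives (i).

If $y$ lies in $Q$ but in none of its children, then $g^\tau(y)=p_Q+\chi_{Q'}(y)(p_{Q'}-p_Q)$ for some child $Q'$. If $y$ lies in cubes of all generations, then $g^\tau(y)$ is the limit of the corresponding centres. This gives (ii).

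If $\tau_j<1$, the target cubes of generation $j$ are pairwise disjoint. Under the hypothesis of (iii), the compact set $E^\tau$ is therefore nowhere dense. Its area is $\prod\tau_j^2$. Adding countably many segments does not change the area and, by Baire's theorem, creates no interior point. □

Call a map $g:\mathbb R^d\to\mathbb R^l$ *$\omega$-regular at $u$* if, for some $c>0$,
$$d(y,g^{-1}(u))\le c\,\omega(c|g(y)-u|)\quad\text{whenever }y\in Q_0,\ |g(y)-u|\le1/c.$$

**Proposition 3.5.** (i) *For every modulus $\omega$ there is a map $g:\mathbb R^{m+1}\to\mathbb R^2$, of class $C^s$ for all $s<(m+1)/2$, with the following properties for almost every $u\in P_0$. The map is not $\omega$-regular at $u$, and some $y\in Q_0\cap g^{-1}(u)$ has a neighbourhood whose image has empty interior.*

(ii) *For every $s>(m+1)/2$ there is $\tau$ such that $g^\tau$ is of class $C^s$ and its image has empty interior and Hausdorff dimension at least $\max\{1,(m+1)/s\}$.*

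*Proof.* (i) Choose integers $k_j$ so large that $\varepsilon_j:=2^{1-dk_j}$ satisfies
$$\varepsilon_j\le1/j,\qquad j\,\omega(j\varepsilon_j)<\rho_j/4.$$
Let $h_j$ be the map $g^\tau$ for the sequence consisting of $k_j$ ones followed by $1-\eta_1,1-\eta_2,\dots$. Its image has empty interior and area $1/4$, and comes within $\varepsilon_j$ of every point of $P_0$.

Now take $\tau\equiv1$, so that the squares $P_Q$ of each generation tile $P_0$. Put
$$g(y):=g^\tau(y)+\sum_{j\ge1}\ \sum_{Q\text{ of generation }j}2^{-dj}h_j\big(2(y-y_Q)/\rho_j\big).$$
For $s<d/2$, the $j$th inner sum has $C^s$ norm at most $c_s2^{-dj}M_j^s$. Hence $g$ is of class $C^s$.

The set $E_Q:=g(Q^*)\subseteq P_Q$ has empty interior and occupies a quarter of the area of $P_Q$. By the Lebesgue density theorem, for every $j_0$ the union of the sets $E_Q$ over generations $j\ge j_0$ has full measure in $P_0$. The same holds for the sets $P_Q\setminus E_Q$. Thus almost every $u$ lies in infinitely many sets of each kind.

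Every value in $E_Q$ is taken in the cube concentric with $Q^*$ of half its side. So $u\in E_Q$ gives the required neighbourhood. If $u\in P_Q\setminus E_Q$, some $y$ in that smaller cube satisfies
$$|g(y)-u|\le\varepsilon_j,\qquad d(y,g^{-1}(u))\ge\rho_j/4>j\,\omega(j\varepsilon_j).$$
This happens for infinitely many $j$, so $g$ is not $\omega$-regular at $u$.

(ii) Take $\tau_j=2^{d-2s}(j/(j+1))^{2s+2}$, so that $\delta_j=4^{-sj}(j+1)^{-2s-2}$. Lemma 3.4 gives the smoothness and the empty interior.

The set $E^\tau$ is the Cartesian square of a Cantor set with $2^d$ children per interval and gaps at least $c\delta_{j-1}$ in generation $j$. This Cantor set has dimension at least $d/(2s)$ [8, Example 4.6], so $\dim_HE^\tau\ge d/s$. The image also contains a nondegenerate segment. □

**Proposition 3.6.** *Let $l=1$. There is a compactly supported $\phi:\mathbb R^m\to\mathbb R$, of class $C^{s+1}$ for all $s<m$, with the following property. If $\omega$ violates (2.1), there is a Borel set $B\subseteq\mathbb R^{m-1}\times P_0$, each of whose sections in $P_0$ has full measure, such that*
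$$g_\nu:=\langle\nabla\phi,(\nu,1)\rangle$$
*is not $\omega$-regular at $u$ for any $(\nu,u)\in B$.*

*Proof.* Take $\tau\equiv1$, so that $\delta_j=2^{-mj}$. Put $D_j:=j^3\delta_j$, and fix a nonzero smooth function $\chi$ supported in $Q_0$. Define $\phi:=\sum_{j\ge1}(\phi_j+\phi_j^*)$ by
$$\phi_j(y):=\sum_Q(p_Q-p_{\hat Q})\chi_Q(y)\langle y-y_Q,e_m\rangle,\qquad\phi_j^*(y):=\sum_QD_j\rho_j\,\chi\Big(\frac{y-y_Q}{\rho_j}\Big),$$
where $Q$ runs over generation $j$. The $C^{s+1}$ norms of these functions are at most $c_s\delta_j2^{-j}M_j^{s+1}$ and $c_sD_jM_j^s$. Both are summable for $s<m$.

Let $\kappa(\nu):=-\min\langle\nabla\chi,(\nu,1)\rangle$, a positive continuous function of $\nu$. We claim that, for fixed $\nu$ and all $Q$ of sufficiently large generation $j$,
$$\min_Qg_\nu=p_Q-\kappa(\nu)D_j,\tag{3.2}$$
and that this minimum is attained in $Q^*$.

The right-hand side is the minimum over $Q^*$. On $Q$ we have $\sum_{i\le j}\nabla\phi_i=p_Qe_m$ and $\sum_{i>j}|\nabla\phi_i|\le cj^2\delta_j$. Thus $g_\nu\ge p_Q-c_\nu j^2\delta_j$ at points of $Q$ outside all the starred cubes. On the starred cube of a descendant of $Q$, we have $g_\nu\ge p_Q-\delta_j/2-\kappa(\nu)D_j/2$, because $D_i\le D_j/2$ for $i>j$ when $j$ is large. Both bounds exceed the right-hand side of (3.2) for large $j$, which proves the claim.

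For a positive integer $c$, put
$$t_j:=\min\{\delta_j,\ c^{-1}\omega^{-1}(2^{-j-3}/c)\}.$$
Since (2.2) fails, $\sum t_j/\delta_j=\infty$. By Lemma 2.6, for every $\nu$ and almost every $u$, there are infinitely many $j$ with
$$0<p-\kappa(\nu)D_j-u<t_j\quad\text{for some }p\in\delta_j(\mathbb Z+\tfrac12).\tag{3.3}$$
Let $B$ consist of the pairs $(\nu,u)$ with $u\in\operatorname{int}P_0$ for which this holds for every $c$.

For $(\nu,u)\in B$ and large $j$, the point $p$ in (3.3) is some $p_Q$. By (3.2), $g_\nu$ omits the value $u$ on $Q$. A minimizer $y\in Q^*$ therefore satisfies $|g_\nu(y)-u|<t_j$ and
$$d(y,g_\nu^{-1}(u))\ge r_j/4\ge2^{-j-3}>c\,\omega(c|g_\nu(y)-u|).$$
As $c$ is arbitrary and $t_j\to0$, the result follows. □

## 4. Generic Sensitivity of Weak Vector Variational Inequalities

The positive results use the following assumption.

**(H$_s$)** The cone $C$ is subanalytic, and $K$ is either subanalytic or a convex body with boundary of class $C^{s+1}$.

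This includes polyhedral and Lorentz cones, and all compact semialgebraic sets, convex or not. Define the closed set
$$\mathcal E:=\{(x,A)\in K\times L\mid A(x-K)\cap\operatorname{int}C=\emptyset\}.$$
Then $x\in S(F)$ if and only if $(x,F(x))\in\mathcal E$.

**Lemma 4.1.** *Assume (H$_s$) with $s>1$, and let $R>0$. There are finitely many open sets $U_i\subseteq\mathbb R^{mn+m-1}$, compact sets $Z_i\subseteq U_i$ and $C^s$ maps $(\xi_i,\alpha_i):U_i\to\mathcal E$ such that the images of the $Z_i$ cover $\mathcal E_R:=\{(x,A)\in\mathcal E\mid|A|\le R\}$.*

*Proof.* Suppose that $K$ is subanalytic. By the standard properties of globally subanalytic sets [7], $\mathcal E_R$ is compact and subanalytic, and $K$ is a finite union of subanalytic $C^1$ manifolds.

Let $x$ lie on one of these manifolds, of dimension $k$, and let $T$ be the tangent space at $x$. If $(x,A)\in\mathcal E$, then $A(T)$ misses $\operatorname{int}C$, so $A|_T$ is not surjective. For $k\ge m$, such matrices have codimension $k-m+1$ in $L$. For $k<m$, we have $k+mn\le mn+m-1$. Hence $\dim\mathcal E_R\le mn+m-1$. Apply Lemma 2.5 and take finitely many charts, adding dummy variables if necessary.

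Now let $K$ be a convex body with $C^{s+1}$ boundary. By Lemma 2.3, $\mathcal E$ is the image of $\operatorname{gph}N_K\times\Delta\times\mathbb R^{(m-1)n}$ under the polynomial map that sends $(x,x^*,\mu,A_1,\dots,A_{m-1})$ to $(x,A)$, where
$$A_m=-x^*-\sum_{i<m}\mu_iA_i.$$
The preimage of $\mathcal E_R$ is compact, and Lemma 2.5 parametrizes $\Delta$.

Over $\operatorname{int}K$, the set $\operatorname{gph}N_K$ is parametrized by $x\mapsto(x,0)$. Near a boundary point, $K$ is the epigraph of a $C^{s+1}$ function $h$, and we use the two $C^s$ maps
$$(y,t)\mapsto\big((y,h(y)+t^2),0\big),\qquad(y,t)\mapsto\big((y,h(y)),t^2(\nabla h(y),-1)\big).$$
The total number of parameters is $n+(m-1)+(m-1)n=mn+m-1$. □

We can now prove the main result.

**Theorem 4.2.** *Let $s\ge(m+1)/2$, assume (H$_s$), and let $F$ be of class $C^s$ near $K$.*

(i) *The matrices $V$ for which $F_V$ is not stable form a null set of Hausdorff dimension at most*
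$$mn-\min\{1,\,2-(m+1)/s\}.\tag{4.1}$$

(ii) *If $\omega$ satisfies (2.1), or if $s\ge m$ and $\omega(t)=t$, then $F_V$ is $\omega$-stable for almost every $V$.*

(iii) *If $\omega$ is as in (ii) and $K$ is convex, then $F_V$ has an $\omega(\sqrt{\,\cdot\,})$-error bound for almost every $V$.*

*Proof.* Apply Lemma 4.1 for each $R\in\mathbb N$. Then apply Theorem 3.2, with $q=mn$, to the countably many maps
$$\Psi_i:=F\circ\xi_i-\alpha_i.$$
Fix $V$ outside the relevant exceptional sets, and fix $R>\|F\|+|V|+1$.

For continuous $\tilde F$, put $\tilde\Psi_i:=(\tilde F+V)\circ\xi_i-\alpha_i$. Then $\sup|\tilde\Psi_i-\Psi_i|\le\|\tilde F-F_V\|$, and
$$\tilde\Psi_i(z)=V\quad\Longrightarrow\quad\xi_i(z)\in S(\tilde F).\tag{4.2}$$

(i) Every $x\in S(F_V)$ equals $\xi_i(z)$ for some $i$ and some $z\in Z_i$ with $\Psi_i(z)=V$. Theorem 3.2(i) and (4.2) show that $S$ is lower semicontinuous at $F_V$. It is upper semicontinuous because $\mathcal E$ is closed and $K$ is compact. Since $S(F_V)$ is compact, $F_V$ is stable.

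(ii) Each $\xi_i$ is Lipschitz near $Z_i$. By Theorem 3.2(ii) and (4.2), there is $c$ such that, for all small $\varepsilon>0$,
$$(x,A)\in\mathcal E,\quad|F_V(x)-A|\le\varepsilon,\quad\|\tilde F-F_V\|\le\varepsilon\quad\Longrightarrow\quad d(x,S(\tilde F))\le c\,\omega(\varepsilon).\tag{4.3}$$
Apply this to $x\in S(F_V)$ with $A=F_V(x)$. Apply it again to $x\in S(\tilde F)$ with $A=\tilde F(x)$, taking $F_V$ itself as the perturbed map. Together these give $d_H(S(\tilde F),S(F_V))\le c\,\omega(\varepsilon)$.

(iii) Let $x\in K$, $A:=F_V(x)$ and $\gamma:=\gamma_{F_V}(x)>0$. The function $\varphi(u):=\max_{\lambda\in\Lambda}\langle\lambda,u\rangle$ is sublinear and is negative exactly on $-\operatorname{int}C$. Choose $w\in W(x)$ with $|w|=\gamma$. For all $z\in K$ we have $\varphi(A(z-x)+w)\ge0$, and hence
$$\varphi(A(z-x))\ge-c_1\gamma,\qquad c_1:=\max_{\lambda\in\Lambda}|\lambda|.$$

Let $x'$ minimize $\varphi(A(z-x))+\frac12|z-x|^2$ over $z\in K$. Comparison with $z=x$ gives $|x'-x|^2\le2c_1\gamma$. The optimality condition gives $\lambda\in\Lambda$ with
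$$-(A^T\lambda+x'-x)\in N_K(x').$$
Let $A'$ be obtained by adding $x'-x$ to the last row of $A$. Then $(x',A')\in\mathcal E$. Since $F$ is Lipschitz on $K$, we have $|F_V(x')-A'|\le c_2\sqrt\gamma$. For small $\gamma$, (4.3) yields
$$d(x,S(F_V))\le\sqrt{2c_1\gamma}+c\,\omega(c_2\sqrt\gamma).$$
As $t\le\omega(t)$ for small $t$, this proves (iii). □

**Corollary 4.3.** *Under the assumptions of Theorem 4.2, for almost every $V$ the operator $F_V$ is Hölder stable of every order below $1/m$. If $K$ is convex, it also has Hölder error bounds of every order below $1/(2m)$.*

*Proof.* Apply Theorem 4.2 to $\omega(t)=t^\beta$ for rational $\beta\in(0,1/m)$. □

We turn to sharpness. The remaining theorems hold for every ordering cone $C$.

Several examples share one reduction. Suppose that $F_i\equiv e_i$ for $i<m$, and that the first $m-1$ entries of $F_m$ vanish. For $\lambda=(\mu,1)$,
$$F_V(x)^T\lambda=(\mu,0)+F_m(x)-V^T\lambda.$$
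For small $V$, exactly one $\lambda=\lambda(V)$ makes the first $m-1$ entries vanish. It lies in $\operatorname{int}C^*$ and depends only on the first $m-1$ columns of $V$. Thus
$$F_V(x)^T\lambda(V)=F_m(x)-(0,\theta(V)),\qquad\theta(V)\in\mathbb R^{n-m+1}.\tag{4.4}$$
Here $\theta(V)$ consists of the last $n-m+1$ entries of $V_m$, plus analytic functions of the other entries of $V$. So $\theta$ and those other entries are analytic coordinates near $V=0$.

**Theorem 4.4.** *Let $n>m$, and let $K$ be any compact set with nonempty interior.*

(i) *For every modulus $\omega$ there is an $F$, of class $C^s$ for all $s<(m+1)/2$, such that for almost every $V$ near $0$ the operator $F_V$ is not stable and has no $\omega$-error bound.*

(ii) *For every $s>(m+1)/2$ there is an $F$ of class $C^s$ for which the set of $V$ with $F_V$ not stable has Hausdorff dimension at least (4.1).*

*In both cases, lower semicontinuity fails already under constant perturbations.*

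*Proof.* After a translation and a dilation, assume $[-2,2]^n\subseteq K$. Write $x=(y,w)\in\mathbb R^{m+1}\times\mathbb R^{n-m-1}$. In (4.4), take
$$F_m(x):=(0,g(y),w),\qquad\theta(V)=(u,u')\in\mathbb R^2\times\mathbb R^{n-m-1}.$$
By Lemma 2.3, the solutions in $(-2,2)^n$ are given by $g(y)=u$ and $w=u'$.

Suppose that $y\in Q_0\cap g^{-1}(u)$ has a neighbourhood whose image has empty interior. Then arbitrarily small changes of $u$ remove all solutions from a fixed neighbourhood of $(y,u')$. Hence $F_V$ is not stable.

For (i), take $g$ from Proposition 3.5(i). Instability for almost every small $V$ follows. For $y\in Q_0$ and $x=(y,u')$, Lemma 2.3 also gives
$$\gamma_{F_V}(x)\le c_V|g(y)-u|,\qquad d(x,S(F_V))\ge\min\{1,d(y,g^{-1}(u))\}.$$
So an $\omega$-error bound would make $g$ $\omega$-regular at $u$.

For (ii), take a small positive multiple of the map in Proposition 3.5(ii). In the coordinates above, the unstable set contains the product of its image with an open subset of $\mathbb R^{mn-2}$. □

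**Remark 4.5.** The operator in Theorem 4.4(i) is continuously differentiable, so the derivative formula of [20, Theorem 3.2] applies to every $F_V$. Nevertheless, the continuity points supplied by Fort's theorem form a null set near $0$, even when $K$ is a ball or a cube.

Next we show that (2.1) cannot be weakened for any $s<m$, even for inequalities that come from vector optimization.

**Theorem 4.6.** (i) *Let $n\ge m$, and let $K$ be compact with nonempty interior. There is a Jacobian $F=Df$, of class $C^s$ for all $s<m$, such that for every $\omega$ violating (2.1), $F_V$ fails to be $\omega$-stable for almost every $V$ near $0$.*

(ii) *There are a compact convex semialgebraic $K\subseteq\mathbb R^{m+2}$ and an $F$, of class $C^s$ for all $s<m$, such that for every $\omega$ violating (2.1), $F_V$ has no $\omega(\sqrt{\,\cdot\,})$-error bound for almost every $V$ near $0$.*

*Proof.* Let $\phi$ and $g_\nu$ be as in Proposition 3.6.

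(i) Assume $[-2,2]^n\subseteq K$, and write $x=(y,w)\in\mathbb R^m\times\mathbb R^{n-m}$. For a small $\beta>0$, set
$$f_i(x):=y_i\quad(i<m),\qquad f_m(x):=\beta\phi(y)+\tfrac12|w|^2.$$
Split each row of $V$ accordingly as $V_i=(V_i',V_i'')$. An interior point is a solution exactly when, for some $\mu\in\Delta$,
$$V_m'-\beta\nabla\phi(y)=\sum_{i<m}\mu_i(e_i-V_i'),\qquad w=V_m''+\sum_{i<m}\mu_iV_i''.$$

For small $V$, let $(\nu,1)$ be orthogonal to the vectors $e_i-V_i'$, $i<m$, and put $u:=\langle V_m',(\nu,1)\rangle/\beta$. The first equation is solvable in $\mu$ exactly when $g_\nu(y)=u$. For small $\beta$ and $V$, its solution lies in $\Delta$, and the second equation gives $|w|\le1$.

Let $y\in Q_0$ with $|g_\nu(y)-u|$ small. Adding $\beta(g_\nu(y)-u)$ to the entry $V_{mm}$ creates a solution $(y,w)$ with $|w|\le1$. Its distance from $S(F_V)$ is at least $\min\{1,d(y,g_\nu^{-1}(u))\}$. Hence $\omega$-stability of $F_V$ implies that $g_\nu$ is $\omega$-regular at $u$. Now use Proposition 3.6 and Fubini's theorem in the variable $V_{mm}$, on which $\nu$ does not depend.

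(ii) Take
$$K:=\{(y,z,t)\mid y\in[-2,2]^m,\ z^2\le t\le4\}.$$
In (4.4), put $F_m:=(0,z,g_0(y),1)$ with $0\in\mathbb R^{m-1}$. Write $\theta=(\theta_1,\theta_2,\theta_3)$, and put $\sigma:=1-\theta_3>0$ and $u:=\theta_2-2\sigma\theta_1$. By Lemma 2.3, the solutions with $y\in(-2,2)^m$ are given by
$$z=\theta_1,\qquad t=\theta_1^2,\qquad g_0(y)=u.$$

Let $y\in Q_0$, $x:=(y,\theta_1,\theta_1^2)$ and $\delta:=g_0(y)-u$. For every $x'=(y',z',t')\in K$,
$$\langle F_V(x)^T\lambda(V),x-x'\rangle\le\delta(\theta_1-z')-\sigma(\theta_1-z')^2\le\frac{\delta^2}{4\sigma}.$$
Thus $\gamma_{F_V}(x)\le c_V\delta^2$, while $d(x,S(F_V))\ge\min\{1,d(y,g_0^{-1}(u))\}$. An $\omega(\sqrt{\,\cdot\,})$-error bound would therefore make $g_0$ $\omega$-regular at $u$. This fails for almost every small $V$. □

Finally, the boundary smoothness in (H$_s$) is needed even for the simplest operators.

**Theorem 4.7.** *There are an affine map $F$ and a convex body $K\subseteq\mathbb R^{2m+5}$, with boundary of class $C^{s+1}$ for all $s<(m+1)/2$, such that $F_V$ is not stable for a set of $V$ of positive measure.*

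*Proof.* Let $l=2$ and $\tau_j=1-\eta_j$, and write $g=g^\tau=\sum g_j$. The image of $g$ has empty interior and positive area. Let $u_0$ be a density point of this image.

Choose smooth $4^{-j}$-periodic functions $\sigma_j:\mathbb R\to\mathbb R$ such that $\sigma_j'=1$ outside a fraction $\eta_j$ of each period, and
$$|\sigma_j^{(k)}|\le c_k4^{-j}M_j^k\qquad(k\ge0).$$
They are obtained by integrating $1$ minus a periodic bump function of mean $1$. Since $\sum\eta_j<1$, the set $T:=\bigcap_j\{\sigma_j'=1\}$ has positive measure. After a common translation, $0$ is a density point of $T$.

For $(y,z)\in\mathbb R^{m+1}\times\mathbb R^2$, put
$$h(y,z):=\sum_{j\ge1}\big\langle g_j(y),(\sigma_j(z_1),\sigma_j(z_2))\big\rangle-\langle u_0,z\rangle.$$
The $j$th term has $C^{s+1}$ norm at most $c_s2^{-(m+1)j}4^{-j}M_j^{s+1}$, which is summable for $s<(m+1)/2$. In particular, $h$ has bounded second derivatives. Hence
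$$\Phi(y,z):=\tfrac12(|y|^2+|z|^2)+\beta h(y,z)$$
is strongly convex for small $\beta>0$. Moreover,
$$\nabla_z\Phi(y,z)=z+\beta(g(y)-u_0)\qquad(z\in T\times T).\tag{4.5}$$

Write $x=(w,y,z,t)\in\mathbb R^{m+1}\times\mathbb R^{m+1}\times\mathbb R^2\times\mathbb R$. Choose $R$ such that $|(w,y,z,\Phi(y,z))|<R$ whenever $y\in Q_0$, $|z|\le1$ and $|w|\le1+2|\nabla_y\Phi(y,z)|$. Let $\zeta$ be smooth, convex and nondecreasing, zero on $(-\infty,R^2]$, and not identically zero. Set
$$K:=\{x\mid\Phi(y,z)-t+\zeta(|x|^2)\le0\}.$$
The defining function is convex and coercive, and takes negative values. Its gradient therefore does not vanish on $\partial K$, and $K$ is a convex body of the stated class.

In (4.4), take
$$F_m(x):=\big((0,z),\,w,\,0,\,1\big),\qquad\theta=(\theta_1,\theta_2,\theta_3,\theta_4)\in\mathbb R^2\times\mathbb R^{m+1}\times\mathbb R^2\times\mathbb R.$$
In the ball $|x|<R$, the set $K$ is given by $t\ge\Phi(y,z)$, and its normal vectors have zero $w$-component. By Lemma 2.3, for small $V$ the solutions in this ball are given by
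$$z=\theta_1,\quad t=\Phi(y,z),\quad w=\theta_2-(1-\theta_4)\nabla_y\Phi,\quad(1-\theta_4)\nabla_z\Phi=\theta_3.$$
If $\theta_1\in T\times T$, then by (4.5) the last equation reads
$$g(y)=u:=u_0+\beta^{-1}\Big(\frac{\theta_3}{1-\theta_4}-\theta_1\Big).$$

By the choice of the density points and Fubini's theorem, the small $V$ with $\theta_1\in T\times T$ and $u\in g(Q_0)$ form a set of positive measure. For each of them there is a solution with $|x|<R$. An arbitrarily small change of $\theta_3$ moves $u$ out of the image of $g$, and so removes every solution from this ball. Hence $F_V$ is not stable. □

**Remark 4.8.** Theorem 4.2 holds for all $n$, but we have proved that the threshold $(m+1)/2$ is necessary only for $n>m$. The operators in Theorems 4.4 and 4.7 are not Jacobians. For Jacobians, the modulus in Theorem 4.2(ii) is optimal by Theorem 4.6(i), but we do not know whether fewer than $(m+1)/2$ derivatives suffice for stability.

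## References

[1] G. Alberti, S. Bianchini, G. Crippa, *Structure of level sets and Sard-type properties of Lipschitz maps*, Ann. Sc. Norm. Super. Pisa Cl. Sci., **12** (2013), 863–902.

[2] N. X. D. Bao, T. H. Cao, *Second-order sensitivity of efficient solution maps in parametric vector optimization with set constraints*, arXiv:2606.28965 (2026).

[3] S. M. Bates, *Toward a precise smoothness hypothesis in Sard's theorem*, Proc. Amer. Math. Soc., **117** (1993), 279–283.

[4] E. Bierstone, P. D. Milman, *Semianalytic and subanalytic sets*, Publ. Math. IHÉS, **67** (1988), 5–42.

[5] G. Y. Chen, C. J. Goh, X. Q. Yang, *On gap functions for vector variational inequalities*, in: Vector Variational Inequalities and Vector Equilibria, Kluwer (2000), 55–70.

[6] A. Daniilidis, C. H. J. Pang, *Continuity and differentiability of set-valued maps revisited in the light of tame geometry*, J. London Math. Soc., **83** (2011), 637–658.

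[7] L. van den Dries, C. Miller, *Geometric categories and o-minimal structures*, Duke Math. J., **84** (1996), 497–540.

[8] K. Falconer, *Fractal Geometry*, 2nd ed., Wiley (2003).

[9] M. K. Fort, *Points of continuity of semi-continuous functions*, Publ. Math. Debrecen, **2** (1951), 100–102.

[10] F. Giannessi, *Theorems of the alternative, quadratic programs and complementarity problems*, in: Variational Inequalities and Complementarity Problems, Wiley (1980), 151–186.

[11] Y. Han, *Directional derivatives and error bounds of merit functions in vector optimization*, arXiv:2607.18781 (2026).

[12] A. D. Ioffe, *A Sard theorem for tame set-valued mappings*, J. Math. Anal. Appl., **335** (2007), 882–901.

[13] R. Kaufman, *A singular map of a cube onto a square*, J. Differential Geom., **14** (1979), 593–594.

[14] G. M. Lee, D. S. Kim, B. S. Lee, N. D. Yen, *Vector variational inequality as a tool for studying vector optimization problems*, Nonlinear Anal., **34** (1998), 745–765.

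[15] S. J. Li, H. Yan, G. Y. Chen, *Differential and sensitivity properties of gap functions for vector variational inequalities*, Math. Methods Oper. Res., **57** (2003), 377–391.

[16] K. W. Meng, S. J. Li, *Differential and sensitivity properties of gap functions for Minty vector variational inequalities*, J. Math. Anal. Appl., **337** (2008), 386–398.

[17] C. G. Moreira, *Hausdorff measures and the Morse–Sard theorem*, Publ. Mat., **45** (2001), 149–162.

[18] W. Philipp, *Some metrical theorems in number theory*, Pacific J. Math., **20** (1967), 109–127.

[19] S. Smale, *Global analysis and economics I: Pareto optimum and a generalization of Morse theory*, in: Dynamical Systems, Academic Press (1973), 531–544.

[20] X.-K. Sun, Y. Chai, X.-L. Guo, J. Zeng, *A method of differential and sensitivity properties for weak vector variational inequalities*, J. Nonlinear Sci. Appl., **8** (2015).

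[21] H. Whitney, *A function not constant on a connected set of critical points*, Duke Math. J., **1** (1935), 514–517.
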